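# How Long Must a Recommendation Platform Commit?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lyu (2024) derives the welfare-maximizing recommendation policy of a platform that learns about a product from noisy feedback and commits for the product's whole life of $T$ periods. I determine, to first order as $T\to\infty$, how far this commitment can be shortened. The platform commits for the first $m$ periods, and its later messages are private cheap talk. With binary quality, an unfavorable prior and feedback of finite Kullback–Leibler divergence, there is an explicit critical window $c^*\log T$. A window $c\log T$ with $c>c^*$ loses a vanishing amount of total welfare. With $0<c<c^*$, the best equilibrium welfare is $T^{c/c^*+o(1)}$, against order $T$ under full commitment. The critical window is shorter than the declining phase of Lyu's U-shaped policy by a constant factor, which is at most two. No threshold policy achieves this saving. The sharp cutoff extends to approximate equilibria, and to finitely many quality levels with monotone likelihood ratios and a generic prior.

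## 1 Introduction

A platform that wants to learn about a new product must send some consumers to it against their own interest. They go because the platform has promised to do this sparingly. Models of recommendation design usually let the promise last as long as the product. Actual promises, such as a published launch protocol or a period of outside audit, tend to expire. How long does the promise need to last?

Lyu (2024) gives this question a natural starting point. In that paper a benevolent platform faces $T$ consumers and learns a product's binary quality from their noisy feedback. The optimal policy recommends when the platform's belief exceeds a standard that is U-shaped in the product's age. From a date $\hat t$ at the bottom of the U, the platform acts as it would without incentive constraints. Its commitment could therefore lapse at $\hat t$ at no cost.

I show that no earlier date supports the exact optimum, but that a much earlier date supports it up to a vanishing loss. Two numbers determine these dates. The first, $\kappa$, is the ratio of expected gains to expected losses from consuming under the prior, which I take to be less than one. The second, $I\in(0,\infty)$, is the expected log-likelihood evidence that one trial yields against a bad product. As $T\to\infty$,

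$$\hat t\sim\frac{\log T}{\kappa I},\qquad\text{while the critical window is}\qquad c^*\log T=\max\{\kappa,1-\kappa\}\,\frac{\log T}{\kappa I}.$$

A window longer than the critical one by any fixed percentage brings total welfare, summed over all consumers, within $o(1)$ of the full-commitment optimum. With a window shorter by any fixed percentage, every equilibrium earns a vanishing share of that optimum.

The reason is as follows. Once free, a platform that expects to be obeyed recommends every product against which it has much less than $\log T$ evidence. Consumers obey only if bad products are withheld with probability at least $1-\kappa$. So that share of bad products must each receive about $(\log T)/I$ trials before the commitment expires. A product can be tried once per period, and incentive compatibility allows a share $\kappa$ of bad products to be tried at a time. These two limits give the two terms of the maximum.

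Meeting the deadline requires unequal treatment. A common standard moves nearly all bad products forward at the same pace. My design picks just enough of them by lottery and tests those intensively, while products with better records wait. For windows in the intermediate range, this design is asymptotically optimal and every threshold policy earns a vanishing share of the optimum.

Two extensions show where else the constant appears. If the platform ignores gains of at most $\varepsilon$ from deviating, the critical window for $T\ge1/\varepsilon$ becomes $c^*\log(1/\varepsilon)$ as $\varepsilon\to0$. With finitely many quality levels, monotone likelihood ratios and a generic prior, $c^*$ again has a closed form.

*Related literature* – Kremer et al. (2014) and Che & Hörner (2018) introduced recommendation design for social learning, with commitment and, in their main models, conclusive feedback. Mansour et al. (2020) and Sellke & Slivkins (2023) allow noisy feedback and retain full commitment. My construction borrows from Mansour et al. the idea of hiding randomly scheduled trials among sincere recommendations. Lyu (2024) is the closest work. I use its model, its characterization of the optimum, and a version of its recursion for the value of a trial.

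Smirnov & Starkov (2025) study the same conflict between a sender who values experimentation and a consumer who does not, both with commitment and with cheap talk. Their senders are successive reviewers, and their results concern the coarseness of reviews. Min (2021) and Lipnowski et al. (2022) weaken commitment in static persuasion by letting it fail with some probability. I know of no earlier work that determines the duration of commitment needed for social learning.

Several ingredients are classical. The sample size $(\log T)/I$ is that of Lai & Robbins (1985). The observation that an experimenter gains nothing by pausing is related to Berry & Fristedt (1979). The form of $c^*$ echoes McNaughton's (1959) scheduling formula, which takes the larger of the longest job and the total work per machine.

Section 2 sets up the game. Section 3 finds the critical window, and Section 4 compares it with the full-commitment design. Section 5 gives comparative statics and extensions, and Section 6 concludes. Appendix A treats non-binary quality, and Appendix B contains the proofs.

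## 2 The Main Model

### 2.1 The Setting and the Commitment Problem

The environment is that of Lyu (2024). A product has quality $\theta\in\{\theta_L,\theta_H\}$ with $\theta_L<0<\theta_H$, and the common prior on $\theta_H$ is $p_0$. Consumer $t\in\{1,\dots,T\}$ chooses $a_t\in\{0,1\}$ and receives $\theta a_t$. She observes only the date and a message from the platform. The message set is finite and has at least two elements.

The platform privately observes an initial signal $s_0$, and a signal $s_n$ after the $n$-th consumption. Given $\theta$, these signals are independent and $s_1,s_2,\dots$ are identically distributed. Let $p_t$ be the platform's belief at the start of period $t$, let $u(p)=\mathbb E_p[\theta]$, and let $N_t=a_1+\dots+a_t$. The platform maximizes welfare, $\mathbb E\sum_t\theta a_t$.

**Assumption 1.**

(i) $\mathbb P(\mathbb E[\theta\mid s_0]>0)>0$.

(ii) The two conditional laws of each signal are mutually absolutely continuous. Both Kullback–Leibler divergences between the laws of $s_1$ are positive and finite.

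(iii) $\mathbb E[\theta]<0$.

The additions to Lyu's assumptions are finiteness in (ii) and condition (iii). When (iii) fails, the unconstrained optimum is incentive-compatible and no commitment is needed.

Before observing $s_0$, the platform publicly commits to a message rule for periods $1,\dots,m$. The rule may be randomized and may depend on the whole history. After period $m$ the platform chooses messages freely. I call $m$ the *window*.

**Definition 1.** Given a committed rule, a profile of possibly mixed strategies is an *$\varepsilon$-equilibrium* if every consumer best responds and the platform cannot raise expected welfare by more than $\varepsilon$ by changing its strategy after period $m$. An *equilibrium* is a $0$-equilibrium.

Let $W_\varepsilon(T,m)$ be the supremum of welfare over committed rules and $\varepsilon$-equilibria, and write $W=W_0$. The full-commitment value is $W^*(T)=W(T,T)$.

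Because $\mathbb E[\theta]<0$, a recommendation policy is incentive-compatible (IC) exactly when $\mathbb E[\theta a_t]\ge0$ for every $t$. The decisions in any $\varepsilon$-equilibrium can be reproduced by such a policy, so $W_\varepsilon\le W^*$. The value $W^*(T)$ is of order $T$, since the platform can always recommend on the event $u(p_1)>0$.

### 2.2 Discussion of the Assumptions

1. **Commitment expires.** It cannot be renewed, and later messages are unverifiable. Consumers do not see the past, so reputation is unavailable.

2. **Equilibrium selection favors the platform.** The impossibility results cover all Nash equilibria, including those in which consumers ration their obedience by mixing. In the exact equilibria that I construct, the platform is also optimizing after every history.

3. **The product is long-lived.** The prior, qualities and signal laws stay fixed as $T$ grows. Unspecified constants may depend on them.

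## 3 The Critical Window

### 3.1 Evidence and the Platform's Temptation

Let $\mathbb P_H$ and $\mathbb P_L$ be probabilities conditional on high and low quality. Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$, and set

$$b=\mathbb E[\theta^+],\qquad \kappa=\frac{\mathbb E[\theta^+]}{\mathbb E[\theta^-]}\in(0,1),\qquad c^*=\frac{\max\{\kappa,1-\kappa\}}{\kappa I},$$

where $I$ is the divergence of the law of $s_1$ under $\theta_L$ from its law under $\theta_H$. For every event $A$,

$$\mathbb E[\theta\mathbf 1_A]=\frac b\kappa\big(\kappa\,\mathbb P_H(A)-\mathbb P_L(A)\big).\tag{1}$$

Split $u=u_H-u_L$, where $u_H(p)=\mathbb E_p[\theta^+]$ and $u_L(p)=\mathbb E_p[\theta^-]$. The *evidence* against the product at belief $p$ is $x(p)=\log(\kappa u_L(p)/u_H(p))$. Its value $X_n$ after $s_0,\dots,s_n$ is the log-likelihood ratio of $\mathbb P_L$ to $\mathbb P_H$. Put $x_t=x(p_t)=X_{N_{t-1}}$. If $A$ is determined before the feedback of period $t$ arrives, then

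$$\mathbb P_H(A)=\tfrac1b\,\mathbb E[u_H(p_t)\mathbf 1_A]=\mathbb E_L[e^{-x_t}\mathbf 1_A].\tag{2}$$

Fix the consumers' strategies. Let $g_t$ be the probability that consumer $t$ consumes after the message actually sent. If she best responds, then $\mathbb E[\theta\mathbf 1_{\{g_t>0\}}]\ge0$, and (1) gives

$$\mathbb P_L(a_t=1)\le\mathbb P_L(g_t>0)\le\kappa.\tag{3}$$

In particular, some message induces no consumption. Let $f_t$ be the largest consumption probability that any message induces, and let $F_t=\sum_{s>t}f_s$. Write $Gh(p)$ for the expectation of $h$ at the posterior after one trial. The uncommitted platform's problem has the value functions

$$V_{T+1}=0,\qquad H_t=u+GV_{t+1}-V_{t+1},\qquad V_t=V_{t+1}+f_tH_t^+.$$

Thus $H_t(p)$ is the net value of a trial. Since $\mathbb E[\theta a_t+V_{t+1}(p_{t+1})]=\mathbb E[V_{t+1}(p_t)+g_tH_t(p_t)]$, telescoping shows that the platform's gain from reoptimizing after period $m$ is

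$$\sum_{t>m}\mathbb E\big[f_tH_t^+(p_t)-g_tH_t(p_t)\big].\tag{4}$$

Every integrand is nonnegative. The case $f\equiv1$ is the problem of Lyu's *dictator*, for which I write $H^d_t$. The dictator's policy recommends exactly when $H^d_t(p_t)>0$.

**Lemma 1.** *There are constants $K\ge1$ and $\delta>0$, independent of $T$ and of $(f_t)$, such that for every $t$ and every full-support belief $p$:*

*(a) $H_t(p)\ge u(p)$, and for $t<T$, $H_{t+1}(p)>0$ implies $H_t(p)>0$;*

*(b) $H_t(p)<0$ if $x(p)\ge\log T$;*

*(c) $H_t(p)\ge\delta u_H(p)$ if $F_t\ge K\max\{1,e^{x(p)}\}$;*

*(d) $H^d_t(p)\le u_H(p)$.*

Part (c) is the important one. However consumers spread their obedience over time, the platform wants a trial now unless its evidence is about $\log F_t$ or more.

### 3.2 A Lower Bound on the Window

Inequality (3) limits how quickly evidence can be collected.

**Lemma 2.** *For every $c\in(0,c^*)$ there are $\gamma\in(0,1)$ and $d_0\ge0$ with the following property. If $d\ge d_0$, $m\le cd$, and the first $m$ consumers best respond, then*
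$$\mathbb P_L(x_{m+1}\ge d)\le1-\kappa-\gamma.$$

The platform must withhold a share $1-\kappa$ of bad products. By Lemma 2, it has evidence below $d$ against some of those it withholds. By Lemma 1, it is willing to withhold them only if total future obedience is $O(e^d)$.

**Proposition 1.** *For every $c\in(0,c^*)$ there is a constant $C$ such that*
$$W_\varepsilon(T,m)\le Ce^{m/c}$$
*whenever $0\le m\le T$ and $0\le\varepsilon\le e^{-m/c}/C$.*

### 3.3 A Matching Design

The design, stated formally in Appendix B.4, has three parts.

1. For a bounded number of periods, follow a nearly optimal full-commitment policy.
2. Select by lottery slightly more than a share $1-\kappa$ of the products that look bad. Test these often enough to reach evidence $\log T$ by period $m$. Test the others at a low background rate. Keep recommending any product whose evidence is below a slowly rising line, and drop any product that the dictator would drop.
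3. After period $m$, follow the dictator.

The lottery concentrates trials where they build credibility. The background trials and the rising line keep the total expected delay of a good product arbitrarily small. That is why the loss vanishes in absolute terms.

**Proposition 2.** *For every $c>c^*$ and $\xi>0$ there is $R_0$ such that:*

*(a) $W(T,\lfloor c\log T\rfloor)\ge W^*(T)-\xi$ for all $T\ge R_0$;*

*(b) $W_{1/R}(T,\lfloor c\log R\rfloor)\ge W^*(T)-\xi$ for all $T\ge R\ge R_0$.*

Propositions 1 and 2 combine into the main result.

**Proposition 3.** *Under Assumption 1, let $m=\lfloor c\log T\rfloor$ with $c>0$, and let $T\to\infty$.*

*(a) If $c>c^*$, then $W^*(T)-W(T,m)\to0$.*

*(b) If $c\le c^*$, then $W(T,m)=T^{c/c^*+o(1)}$.*

## 4 Comparison with the Full-Commitment Design

### 4.1 The Bottom of the U

A *threshold policy* recommends in period $t$ if $p_t$ is above a deterministic standard, does not recommend if $p_t$ is below it, and may randomize at equality. I use the following results of Lyu (2024, Definition 2 and Propositions 2 and 3).

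There are a date $\hat t$ and an optimal IC threshold policy $\phi^o$. Before $\hat t$, this policy gives each consumer zero expected surplus. The date $\hat t$ is the first at which the dictator's recommendation is IC under the belief distribution generated by $\phi^o$, and $\phi^o$ follows the dictator from then on. Every optimal Markov policy agrees almost surely with $\phi^o$ before $\hat t$, and recommends almost surely whenever $u(p_t)>0$.

Put $\hat c=1/(\kappa I)$.

**Proposition 4.** *Under Assumption 1:*

*(a) $\hat t/\log T\to\hat c$;*

*(b) some committed rule and equilibrium attain $W^*(T)$ exactly if and only if $m\ge\hat t-1$.*

The ratio $c^*/\hat c=\max\{\kappa,1-\kappa\}$ lies in $[1/2,1)$. Accepting a vanishing loss thus always saves a fixed fraction of the window, and never more than half. For the parameters of Lyu's numerical example, $\kappa=1/4$ and $I=2/9$, so $\hat c=18$ and $c^*=13.5$.

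### 4.2 The Cost of Threshold Policies

Let $W^{\rm th}(T,m)$ be the supremum of equilibrium welfare when the committed rule must be a threshold policy that consumers obey.

**Proposition 5.** *Under Assumption 1, for every $c\in(0,\hat c]$,*
$$W^{\rm th}(T,\lfloor c\log T\rfloor)=T^{c/\hat c+o(1)}.$$

For $c^*<c<\hat c$, the restriction to thresholds therefore costs a polynomial factor in $T$. Lyu observes that the randomized exploration of Mansour et al. (2020) violates the monotonicity of optimal full-commitment policies. With a window in this range, some departure from threshold policies is necessary to obtain any fixed share of optimal welfare.

## 5 Comparative Statics and Extensions

### 5.1 Feedback and the Prior

Feedback enters $c^*$ only through $I$. Blackwell more informative feedback therefore weakly lowers $c^*$. If consumers leave feedback with probability $\alpha$, as in Lyu's Section 5.1, then $c^*$ is proportional to $1/\alpha$. The initial signal does not affect $c^*$.

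A better prior lowers $c^*$ only until $\kappa=1/2$. For every $\kappa\in[1/2,1)$ we have $c^*=1/I$, although no commitment is needed at $\kappa=1$.

### 5.2 A Small Tolerance for Forgone Gains

A platform may keep its word when the gain from breaking it is small, as in the $\varepsilon$-equilibria of Radner (1980). Such a tolerance replaces $T$ by $1/\varepsilon$ and leaves the constant unchanged.

**Proposition 6.** *Under Assumption 1, let $m=\lfloor c\log(1/\varepsilon)\rfloor$ with $c>0$.*

*(a) If $c>c^*$, then $\sup_{T\ge1/\varepsilon}\big(W^*(T)-W_\varepsilon(T,m)\big)\to0$ as $\varepsilon\to0$.*

*(b) If $c<c^*$, then $\sup_{T\ge m}W_\varepsilon(T,m)<\infty$ for every sufficiently small $\varepsilon>0$.*

### 5.3 More Quality Levels

Propositions 1, 2, 3 and 6 do not use a characterization of the full-commitment optimum. Appendix A extends them to finitely many quality levels, for which Lyu obtains only a partial characterization.

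## 6 Conclusion

In this model, commitment buys the time the platform needs to become convinced that enough bad products are bad. After that, its own interest makes its recommendations credible. The fastest way to reach this point concentrates trials on a subset of products, which a common recommendation standard cannot do.

The results identify the leading term of the required window. I have not determined the second-order term or treated a continuum of quality levels.

## A Non-binary Quality Levels

### A.1 The General Setting

Let $\theta$ have a full-support prior $\pi$ on a finite set $\Theta\subset\mathbb R\setminus\{0\}$.

**Assumption A.1.** Assumption 1(i) and (iii) hold, and:

(i) All signals have strictly positive conditional densities. The feedback signal is real-valued, and its density $\ell(s|\theta)$ has $\ell(s|\theta')/\ell(s|\theta)$ nondecreasing in $s$ for $\theta'>\theta$.

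(ii) The feedback divergences satisfy $0<\mathrm{KL}(\theta\|\theta')<\infty$ for $\theta\ne\theta'$.

(iii) $\mathbb E[\theta\mathbf 1_{\{\theta>y\}}]\neq0$ for every $y<0$.

Condition (iii) holds for generic priors. The binary model is a special case: each feedback signal can be replaced by its likelihood ratio, and (iii) is automatic.

Define $b,\kappa,u_H,u_L$ and $x$ as before. With $\mathbb P_\theta$ denoting probability given quality $\theta$, set

$$\nu_\theta=\frac{\pi_\theta\theta^-}{\mathbb E[\theta^-]},\qquad \mathbb P_L=\sum_{\theta<0}\nu_\theta\mathbb P_\theta,\qquad \mathbb P_H=\sum_{\theta>0}\frac{\pi_\theta\theta}{b}\,\mathbb P_\theta.$$

Relations (1)–(4) hold unchanged. For $\theta<0$, the strong law gives

$$X_n/n\to I_\theta:=\min_{\theta'>0}\mathrm{KL}(\theta\|\theta')\qquad\mathbb P_\theta\text{-a.s.}\tag{A.1}$$

The rate $I_\theta$ decreases in $\theta$. Indeed, for $\theta_1<\theta_2<\theta'$,
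$$\mathrm{KL}(\theta_1\|\theta')=\mathrm{KL}(\theta_1\|\theta_2)+\mathbb E_{\theta_1}\log\frac{\ell(s|\theta_2)}{\ell(s|\theta')}>\mathrm{KL}(\theta_2\|\theta'),$$
because the logarithm is nonincreasing in $s$ and signals are stochastically smaller under $\theta_1$ than under $\theta_2$.

### A.2 The Critical Window

By Assumption A.1(iii), there is a unique $\theta^*<0$ in $\Theta$ with
$$\sum_{\theta<\theta^*}\nu_\theta<1-\kappa<\sum_{\theta\le\theta^*}\nu_\theta.$$
Let $z_\theta=1$ below $\theta^*$ and $z_\theta=0$ above it, and choose $z_{\theta^*}\in(0,1)$ so that $\sum_\theta\nu_\theta z_\theta=1-\kappa$. Thus $z$ describes the worst products that must be withheld for the rest to have mean quality zero. Define

$$c^*=\max\Big\{\frac1{I_{\theta^*}},\ \frac1\kappa\sum_{\theta\le\theta^*}\frac{\nu_\theta z_\theta}{I_\theta}\Big\}.\tag{A.2}$$

In the binary model $\theta^*=\theta_L$ and $z_{\theta_L}=1-\kappa$, which recovers the earlier constant.

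**Proposition A.1.** *Under Assumption A.1, Lemmas 1 and 2 and Propositions 1, 2, 3 and 6 hold with $c^*$ given by (A.2).*

## B Proofs

Sections B.1–B.5 work under Assumption A.1, so they also prove Proposition A.1. Section B.6 concerns binary quality. All signals and randomization devices are taken to be drawn in advance.

### B.1 Proof for Lemma 1

**Part (a).** An extra signal can be ignored, so $GV_{t+1}\ge V_{t+1}$ and $H_t\ge u$. The definitions give $H_T=u$ and

$$H_t=\min\{H_{t+1},0\}+(1-f_{t+1})H_{t+1}^++f_{t+1}GH_{t+1}^+.\tag{B.1}$$

This is a version of equation (B.14) in Lyu (2024).

Order beliefs by likelihood ratios. As in Lyu's proof of Proposition A.1, $G$ preserves monotonicity: the posterior increases in the prior and in the signal, and the signal increases stochastically in the prior. By (B.1) and backward induction, every $H_t$ is nondecreasing.

For $\theta<\theta'$, the set $\{s:\ell(s|\theta')\ge\ell(s|\theta)\}$ is an upper set of positive probability. These finitely many sets are nested, so their intersection has positive probability. On the intersection, the posterior dominates the prior. Hence $H_{t+1}(p)>0$ implies $GH^+_{t+1}(p)>0$, and (B.1) gives $H_t(p)>0$.

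Since $V_t=\sum_{s\ge t}f_sH_s^+$, it also follows that

$$V_t(p)>0\ \Rightarrow\ H_t(p)>0.\tag{B.2}$$

**Part (b).** We have $0\le V_{t+1}\le F_tu_H$ and $Gu_H=u_H$. Hence $H_t\le Tu_H-u_L=u_H\,(T-e^x/\kappa)$, which is negative when $x\ge\log T$.

**Part (c).** The first step determines the sign of the value.

*Claim.* There is $K_1$ such that $F_t\ge K_1e^{x(p)}$ implies $V_{t+1}(p)>0$.

*Proof for the claim.* By Assumption A.1(i) and (ii), there are an upper set $S$ and a number $q$ such that $\mathbb P_\theta(s_1\in S)$ exceeds $q$ for all $\theta>0$ and is below $q$ for all $\theta<0$. Let $\sigma$ be the first $n\ge1$ at which fewer than $qn$ of $n$ fresh signals lie in $S$. This is a first-passage time of a random walk with bounded steps. So there are constants $c_1,C_1>0$ with $\mathbb P_\theta(\sigma=\infty)\ge c_1$ for $\theta>0$ and $\mathbb E_\theta\sigma\le C_1$ for $\theta<0$.

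Sending a message with consumption probability $f_s$ in each period $s>t$, until $\sigma$ trials have occurred, gives
$$V_{t+1}(p)\ge c_1F_tu_H(p)-C_1u_L(p)=u_H(p)\big(c_1F_t-C_1e^{x(p)}/\kappa\big).\qquad\square$$

Now suppose $F:=F_t\ge K\max\{1,e^{x(p)}\}$, with $K$ to be chosen. Start an auxiliary belief process at $\tilde p_t=p$. Obtain $\tilde p_s$ from $\tilde p_{s-1}$ by drawing a fresh signal with probability $f_s$, independently across dates. Let $A_s=\{H_{s+1}(\tilde p_s)>0\}$. On $A_s$, (B.1) says that $H_s(\tilde p_s)$ is the conditional expectation of $H_{s+1}^+(\tilde p_{s+1})$. Let $B$ be the event that $A_t,\dots,A_{T-1}$ all occur and $u(\tilde p_T)\ge u_H(\tilde p_T)/2$. Iterating gives

$$H_t^+(p)\ge\tfrac12\mathbb E_p[u_H(\tilde p_T)\mathbf 1_B]=\tfrac12\mathbb E_p[\theta^+\mathbf 1_B].\tag{B.3}$$

Choose $\theta'>0$ with $p(\theta')\theta'\ge u_H(p)/|\Theta|$. By the strong law, there are constants $c_2,C_2>0$ such that, with $\mathbb P_{\theta'}$-probability at least $3/4$, the fresh signals satisfy
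$$\prod_{i\le n}\frac{\ell(s_i|\theta)}{\ell(s_i|\theta')}\le C_2e^{-c_2n}\qquad\text{for all }n\ge0\text{ and }\theta<0.$$
On this event, the evidence $x$ after $n$ fresh signals satisfies

$$e^x\le|\Theta|C_2e^{x(p)-c_2n}\le|\Theta|C_2(F/K)e^{-c_2n}.\tag{B.4}$$

Let $r$ be the first date with $F_r<F/2$. The number of signals drawn by date $r$ is a sum of independent indicators with mean above $F/2$. If $K\ge32$, Chebyshev's inequality shows that it is at least $F/4$ with probability at least $3/4$.

Suppose both events occur. For $s<r$, (B.4) gives $K_1e^{x(\tilde p_s)}\le F/2\le F_s$, provided $K\ge2|\Theta|C_2K_1$. Then $A_s$ holds by the claim and (B.2).

For $s\ge r$, (B.4) gives $e^{x(\tilde p_s)}\le\kappa/2$ once $K$ is large, because $Fe^{-c_2F/4}$ is bounded in $F$. Then $u(\tilde p_s)\ge u_H(\tilde p_s)/2>0$, and $A_s$ holds by part (a) if $s<T$.

Thus $\mathbb P_{\theta'}(B)\ge1/2$, and (B.3) yields $H_t(p)\ge u_H(p)/(4|\Theta|)$.

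**Part (d).** When $f\equiv1$, we have $H_t\le V_t-V_{t+1}$. The dictator can run her optimal date-$t$ plan from date $t+1$, omitting its last period. The omission loses at most $\mathbb E_p[\theta^+]$. Q.E.D.

### B.2 Proof for Lemma 2

Suppose the lemma fails for some $c<c^*$. Then there are $d_k\to\infty$, windows $m_k\le cd_k$ and strategy profiles such that, along a subsequence, the limits
$$w_\theta=\lim_k\mathbb P_\theta(x_{m_k+1}\ge d_k)\qquad(\theta<0)$$
exist and satisfy $\sum_\theta\nu_\theta w_\theta\ge1-\kappa$.

Let $\tau(d)=\inf\{n:X_n\ge d\}$. By (A.1), $\tau(d)/d\to1/I_\theta$ almost surely under $\mathbb P_\theta$. On the event $\{x_{m_k+1}\ge d_k\}$ we have $\tau(d_k)\le N_{m_k}$.

First, $N_{m_k}\le cd_k$, so $w_\theta>0$ implies $1/I_\theta\le c$. Some negative $\theta\ge\theta^*$ has $w_\theta>0$, because $\sum_{\theta<\theta^*}\nu_\theta<1-\kappa$. Hence $c\ge1/I_{\theta^*}$.

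Second, (3) gives $\mathbb E_LN_{m_k}\le\kappa cd_k$. Therefore
$$\kappa c\ge\sum_{\theta<0}\frac{\nu_\theta w_\theta}{I_\theta}\ge\sum_{\theta<0}\frac{\nu_\theta z_\theta}{I_\theta}.$$
The last inequality holds because $z$ places the required mass $1-\kappa$ on the types with the smallest $1/I_\theta$.

Together these give $c\ge c^*$, a contradiction. Q.E.D.

### B.3 Proof for Proposition 1

Take $\gamma$ and $d_0$ from Lemma 2, and let $d=\max\{m/c,d_0\}$. Consider an $\varepsilon$-equilibrium, and suppose that $F_m\ge Ke^d+2$.

Let $J$ be the set of dates $t>m$ with $\sum_{m<s<t}f_s\le\gamma/2$. Then $\sum_{t\in J}f_t\ge\gamma/2$, and $F_t\ge Ke^d$ for every $t\in J$.

Fix $t\in J$. Under $\mathbb P_L$, the probability of any trial strictly between $m$ and $t$ is at most $\gamma/2$. By Lemma 2, $\mathbb P_L(x_t\ge d)\le1-\kappa-\gamma/2$. By (3), the event $A_t=\{g_t=0,\ x_t<d\}$ therefore has $\mathbb P_L(A_t)\ge\gamma/2$. By (2), $\mathbb P_H(A_t)\ge e^{-d}\gamma/2$.

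Lemma 1(c) applies on $A_t$. By (4) and (2), the platform can gain at least
$$\sum_{t\in J}f_t\,\delta\,\mathbb E[u_H(p_t)\mathbf 1_{A_t}]\ge\frac{\delta b\gamma^2}{4}e^{-d}\ge\frac{\delta b\gamma^2e^{-d_0}}{4}e^{-m/c}.$$
This exceeds $\varepsilon$ if $C$ is large enough. So $F_m<Ke^d+2$.

Each period contributes at most $b$ to welfare, and each period $t>m$ contributes at most $bf_t$. Welfare is thus at most $b(m+Ke^d+2)$, which is at most $Ce^{m/c}$ for large $C$. Q.E.D.

### B.4 Proof for Proposition 2

#### B.4.1 The Construction

Choose $c'\in(c^*,c)$ and $\chi\in(1,c/c')$. For $\theta\le\theta^*$, let $r_\theta=1/(c'I_\theta)$. By (A.2), $r_\theta<1$ and $\sum_{\theta\le\theta^*}\nu_\theta z_\theta r_\theta<\kappa$. Obtain probabilities $(y_\theta)$ from $(z_\theta)$ by raising $z_{\theta^*}$ slightly. Then, for some $\gamma>0$,

$$\sum_{\theta\le\theta^*}\nu_\theta y_\theta\ge1-\kappa+5\gamma,\qquad\sum_{\theta\le\theta^*}\nu_\theta y_\theta r_\theta\le\kappa-5\gamma.\tag{B.5}$$

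Put $M=\lceil1/\gamma\rceil$ and $\omega=\frac12\min_{\theta<0}I_\theta$. Let $\hat\theta$ be a maximum-likelihood estimate of quality from $s_1,\dots,s_{n_0}$. By the strong law, we can fix $n_0$ so large that

$$\mathbb P_L\big(\hat\theta=\theta\text{ and }X_n\ge\omega n\ \ \forall n\ge n_0\big)\ge1-\frac\gamma2,\qquad M\sum_{n\ge n_0}e^{-\omega n}\le\min\Big\{\gamma,\frac{\xi}{2b}\Big\}.\tag{B.6}$$

An *opening* of length $t_0$ is an IC recommendation policy for periods $1,\dots,t_0$ under which $\mathbb P_L(N_{t_0}<n_0)\le\gamma/2$.

Let $m=\lfloor c\log R\rfloor$. For part (a), take $R=T$ and $t_1=m$. For part (b), take $t_1=\lfloor T/2\rfloor$. For fixed $t_0$ and large $R$, we have $t_0<m\le t_1\le T/2$. Given an opening, continue it as follows, using independent randomization devices.

- **Selection.** If $N_{t_0}\ge n_0$ and $\hat\theta\le\theta^*$, select the product with probability $y_{\hat\theta}$. Otherwise do not select it.
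- **Duty.** Draw a uniform residue modulo $M$. The product is *on duty* at all dates with that residue. A selected product is also put on duty with probability $r_{\hat\theta}$ at each date in $(t_0,m]$, independently across dates.
- **The line.** Let $n_t=n_0+\lfloor(t-t_0-1)/M\rfloor$. Put $d_t=\omega n_t$ for $t\le m$, and $d_t=\max\{\omega n_t,\chi\log R\}$ for $t>m$.
- **Recommendations.** At $t>t_0$, the product is *retired* if $H^d_t(p_t)\le0$. A retired product is not recommended. An unretired product *rests* if $t\le t_1$, it is off duty, and $x_t\ge d_t$. Otherwise it is recommended.

By Lemma 1(a), retirement is permanent. After $t_1$, the design is the dictator's policy. Consumers treat any unused message as a non-recommendation.

#### B.4.2 Verification

**Claim (a).** Fix $t_0$. For all sufficiently large $R$, all $T\ge R$ and all openings of length $t_0$, the design is IC.

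*Proof for Claim (a).* I first bound the probability that a good product is withheld. By (2) and (B.6),

$$\mathbb P_H(\text{rests at }t)\le e^{-d_t},\qquad\sum_{t>t_0}e^{-d_t}\le\min\Big\{\gamma,\frac{\xi}{2b}\Big\}.\tag{B.7}$$

For $t\le t_1+1$ and large $T$, we have $T-t\ge T/3\ge K$. By Lemma 1(c), a product retired at such a date has $e^{x_t}>T/(3K)$. Hence, by (2),

$$\mathbb P_H(\text{retired at }t)\le3K/T\le\gamma.\tag{B.8}$$

So $\mathbb P_H(a_t=1)\ge1-2\gamma$ for $t_0<t\le t_1$. By (1), it suffices at these dates to show that $\mathbb P_L(a_t=1)\le\kappa-2\gamma$.

Let $\mathcal E$ be the intersection of $\{N_{t_0}\ge n_0\}$ with the event in (B.6), so that $\mathbb P_L(\mathcal E)\ge1-\gamma$. On $\mathcal E$, a product unretired at $t$ has been tried at all its earlier duty dates. It therefore satisfies

$$N_{t-1}\ge n_t,\qquad x_t\ge\omega n_t.\tag{B.9}$$

*Dates $t_0<t\le m$.* On $\mathcal E$, (B.9) shows that the product is recommended only when on duty. By (B.5),
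$$\mathbb P_L(a_t=1)\le\gamma+\frac1M+\sum_{\theta\le\theta^*}\nu_\theta y_\theta r_\theta\le\kappa-3\gamma.$$

*The state at $m+1$.* Let $D$ be the event that $\mathcal E$ occurs and that either the product is retired at $m+1$ or $X_n\ge\chi\log R$ for all $n\ge N_m$.

On $\mathcal E$, a selected product of quality $\theta$ draws $Y_\theta\sim\mathrm{Binomial}(m-t_0,r_\theta)$ duty dates from its own lottery. If it is unretired at $m+1$, then $N_m\ge Y_\theta$. Now $Y_\theta/\log R\to cr_\theta$ in probability, and $cr_\theta I_\theta=c/c'>\chi$. So (A.1) gives
$$\mathbb P_\theta\Big(\inf_{n\ge Y_\theta}X_n\ge\chi\log R\Big)\to1.$$
This event involves neither the opening's decisions nor $T$. For large $R$, therefore,

$$\mathbb P_L(D)\ge\mathbb P_L(\mathcal E,\text{ selected})-\gamma\ge\sum_{\theta\le\theta^*}\nu_\theta y_\theta-2\gamma\ge1-\kappa+3\gamma.\tag{B.10}$$

*Dates $m<t\le t_1$.* On $D$, an unretired product has $x_t\ge d_t$. It is then recommended only at its residue modulo $M$. Thus $\mathbb P_L(a_t=1)\le\kappa-3\gamma+1/M\le\kappa-2\gamma$.

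*Dates $t>t_1$.* Let $B$ be the event that the product is retired at $t_1+1$. On $D$, a product unretired at that date would have evidence at least $\chi\log T$ in part (a), and at least $\omega n_{t_1+1}\ge\log T$ in part (b) for large $T$. Lemma 1(b) excludes both, so $D\subseteq B$.

At $t>t_1$, the product is withheld on $B$, and wherever else it is withheld we have $u(p_t)\le H^d_t(p_t)\le0$. Using (1), (B.8) and (B.10),
$$\mathbb E[\theta(1-a_t)]\le\mathbb E[\theta\mathbf 1_B]\le\frac b\kappa\big(\gamma-(1-\kappa+3\gamma)\big)<\mathbb E[\theta].$$
Hence $\mathbb E[\theta a_t]>0$. $\square$

**Claim (b).** The design loses at most $\xi/2$ relative to the opening followed by the dictator's policy. For large $R$, it is an equilibrium in part (a) and a $(1/R)$-equilibrium in part (b).

*Proof for Claim (b).* After $t_0$, the design differs from the dictator's policy only by resting. By Lemma 1(d), (2) and (B.7), the date-$t$ term in (4), with $f\equiv1$, is at most $be^{-d_t}$. It is zero after $t_1$. Summing over $t>t_0$ gives at most $\xi/2$.

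In part (a), no term remains after $m$. In part (b), the terms after $m$ sum to at most
$$bM\sum_{n\ge0}\min\{e^{-\omega n},R^{-\chi}\}=O(R^{-\chi}\log R),$$
which is below $1/R$ for large $R$. Consumers best respond by Claim (a). $\square$

**Claim (c).** There is a fixed $t_0$ such that, for all large $T$, the first $t_0$ periods of every IC policy with welfare at least $W^*(T)-\xi/2$ form an opening.

*Proof for Claim (c).* First, some opening exists. Let $A=\{u(p_1)>0\}$. Always recommend on $A$. Off $A$, recommend independently at each date with probability $\mathbb E[\theta\mathbf 1_A]/|\mathbb E[\theta\mathbf 1_{A^c}]|\in(0,1)$. This policy is IC and has $N_t\to\infty$ almost surely, so it is an opening for some fixed length $t_0'$.

Apply Claims (a) and (b) to this opening, with $R=T$. By Lemma 1(a) and (d), each of the first $t_0'$ dates contributes at most $\max_\Theta|\theta|$ to the shortfall (4) from the dictator's value $W^d(T)$. The resulting policy is IC, so there is a constant $C_0$ with

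$$W^d(T)-W^*(T)\le C_0\qquad\text{for all large }T.\tag{B.11}$$

Now take any policy as in the claim. For $t\le T/2$ and large $T$, Lemma 1(c) applies unless $e^{x_t}>T/(2K)$. By (2), that exception has $\mathbb P_H$-probability at most $2K/T$. So (4) gives
$$C_0+\frac\xi2\ge\sum_{t\le T/2}\mathbb E\big[(H_t^d)^+(p_t)\mathbf 1_{\{a_t=0\}}\big]\ge\delta b\Big(\sum_{t\le T/2}\mathbb P_H(a_t=0)-K\Big).$$
The last sum is therefore bounded by a constant $C_3$. For $n_0<t_0\le T/2$, Markov's inequality gives $\mathbb P_H(N_{t_0}<n_0)\le C_3/(t_0-n_0)$. By (2), for every $h$,
$$\mathbb P_L(N_{t_0}<n_0)\le\mathbb P_L\Big(\max_{n<n_0}X_n>h\Big)+\frac{e^hC_3}{t_0-n_0}.$$
Choose $h$, and then $t_0$, so that each term is at most $\gamma/4$. $\square$

To finish, take an IC policy with welfare at least $W^*(T)-\xi/2$ and use its first $t_0$ periods as the opening. Switching to the dictator after $t_0$ cannot lower its welfare. By Claim (b), the design earns at least $W^*(T)-\xi$ and has the required equilibrium property. Q.E.D.

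### B.5 Proofs for Propositions 3 and 6

Two monotonicity properties are needed. First, $W(T,m)$ is nondecreasing in $m$, since the platform can commit to its equilibrium play for an extra period. Second, $W(T,m)\ge W(T',m)$ for $m\le T'\le T$. To see this, let the platform send uninformative messages after $T'$ and let those consumers never consume.

Proposition 3(a) follows from Proposition 2(a). For Proposition 3(b), Proposition 1 gives $W(T,m)\le CT^{c/c_-}$ for every $c_-\in(0,c^*)$. Conversely, take $c_+>c^*$ and $T'=\lfloor T^{c/c_+}\rfloor$. For large $T$, we have $\lfloor c_+\log T'\rfloor\le m\le T'$. So Proposition 2(a) gives $W(T,m)\ge W^*(T')-1$, which is of order $T^{c/c_+}$. Now let $c_-$ and $c_+$ tend to $c^*$.

Proposition 6(a) is Proposition 2(b) with $R=1/\varepsilon$. For Proposition 6(b), apply Proposition 1 with some $c_-\in(c,c^*)$. Its hypothesis holds for small $\varepsilon$, because $e^{-m/c_-}/C\ge\varepsilon^{c/c_-}/C\ge\varepsilon$. Its conclusion does not depend on $T$. Q.E.D.

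### B.6 Proofs for Propositions 4 and 5

**Claim.** For every $c\in(0,\hat c)$ there is $C$ such that $W^{\rm th}(T,m)\le Ce^{m/c}$ for all $m\le T$.

*Proof for the claim.* I show that $\mathbb P_L(x_{m+1}\ge d)\to0$ as $d\to\infty$, uniformly over $m\le cd$ and IC threshold policies. The proof in Section B.3 then applies, with this fact in place of Lemma 2.

Choose $\zeta>0$ with $(1-3\zeta)/I>\kappa c$. Call a realization *typical* if $|X_n-In|\le\zeta d$ for all $n\le cd$. By the strong law, the $\mathbb P_L$-probability of being typical tends to one.

Compare two typical realizations with trial counts $N_t$ and $N_t'$. If $N_{t-1}-N'_{t-1}>2\zeta d/I$, then $x_t>x_t'$, so $p_t<p_t'$. A threshold policy that recommends in the first realization then also recommends in the second, and the gap cannot grow. Hence
$$N_m-N_m'\le2\zeta d/I+1.$$

Suppose one typical realization has $x_{m+1}\ge d$. It has $N_m\ge(1-\zeta)d/I$, so every typical realization has at least $(1-3\zeta)d/I-1$ trials. For large $d$, this contradicts $\mathbb E_LN_m\le\kappa cd$. Thus only atypical realizations reach $d$. $\square$

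**Proposition 4(b).** If $m\ge\hat t-1$, then $\phi^o$ follows the dictator after $m$. Together with obedience, it is an equilibrium.

Conversely, suppose an equilibrium with $m+1<\hat t$ attains $W^*(T)$. Define the Markov policy $\phi_t(p)=\mathbb P(a_t=1\mid p_t=p)$. By induction on $t$, it generates the same law of $(p_t,a_t)$ as the equilibrium; this is the reduction of Derman & Strauch (1966). It is therefore IC and optimal.

By Lyu's results, $a_t=1$ almost surely on $\{u(p_t)>0\}$. This event has positive probability, since $u(p_t)$ is a martingale and Assumption 1(i) holds. Hence $f_t=1$ for every $t>m$, and the platform faces the dictator's problem.

By (4), $a_{m+1}=1$ almost surely where $H^d_{m+1}>0$. Elsewhere $u\le0$. So
$$\mathbb E\big[u(p_{m+1})\mathbf 1_{\{H^d_{m+1}(p_{m+1})>0\}}\big]\ge\mathbb E[\theta a_{m+1}]\ge0.$$
Since $\phi$ agrees with $\phi^o$ before $\hat t$, the belief $p_{m+1}$ has the law generated by $\phi^o$. The dictator's recommendation is thus IC under that law at $m+1<\hat t$, contradicting the definition of $\hat t$.

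**Proposition 4(a).** Because $\phi^o$ is a threshold policy, $W^*(T)=W^{\rm th}(T,\hat t-1)$. This value is of order $T$, so the claim gives $\liminf\hat t/\log T\ge\hat c$.

For the reverse inequality, the dictator can recommend until the number of trials reaches $\sigma=\inf\{n:X_n-X_0\ge\log T\}$. The maximal inequality for the likelihood-ratio martingale gives $\mathbb P_H(\sigma<\infty)\le1/T$.

For a random walk with i.i.d. integrable steps of mean $I>0$, the expected first-passage time to level $d$ is $(1+o(1))d/I$ (Gut, 2009, Chapter 3). Hence
$$W^d(T)\ge b(T-1)-\frac b\kappa\,\mathbb E_L\sigma=bT-(1+o(1))\,b\,\hat c\log T.$$
Consumers before $\hat t$ receive zero surplus, so $W^*(T)\le b(T-\hat t+1)$. Together with (B.11), this gives $\limsup\hat t/\log T\le\hat c$.

**Proposition 5.** The claim gives the upper bound. For the lower bound, take $c_+>\hat c$ and $T'=\lfloor T^{c/c_+}\rfloor$. By Proposition 4(a), for large $T$ the window $m=\lfloor c\log T\rfloor$ satisfies $\hat t(T')-1\le m\le T'$. Use $\phi^o$ for horizon $T'$, followed by uninformative messages and no consumption. This is an equilibrium with welfare $W^*(T')$, which is of order $T^{c/c_+}$. Let $c_+\downarrow\hat c$. Q.E.D.
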